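# THE COMPLEXITY OF REGULAR QUADRATIC AND CUBIC SYSTEMS WITH BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton path of a box constrained system of equations ends at a zero, at a singular Jacobian, or at the boundary. We determine the complexity of finding an approximate zero, a nearly singular point, or a boundary point whose residual is essentially no larger than the initial one. The system is given by explicit polynomials, with all data and the tolerance encoded in binary. The problem is UEOPL-complete in degree two and complete for PLS ∩ PPADS in every fixed degree above two. The cubic hardness result holds even if the Jacobian is nonsingular on the whole box, the initial level set avoids the boundary, and we only ask to halve the residual. If nonsingularity is required only on a bounded level set, the same hardness holds for quadratic mixed complementarity problems with free variables.

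**Key Words.** Newton's method, constrained equations, complementarity problems, global convergence, total search problems.

## 1 Introduction

Let $l,u\in\mathbb R^n$ be bounds with $l_i<u_i$ for all $i$, let $F:\mathbb R^n\to\mathbb R^n$ be a polynomial mapping, and let $x^0\in(l,u)$ be a starting point. We consider the constrained system

$$F(x)=0,\qquad x\in[l,u]. \tag{1}$$

Systems of this form underlie the equation-based approach to the mixed complementarity problem (MCP). Kanzow [16] rewrites the MCP as such a system, with a semismooth left-hand side, and applies a Newton-type method which stays strictly feasible and decreases the residual. Accumulation points of that method are stationary, and a condition on the Jacobian turns them into solutions.

For smooth $F$, the classical form of this argument uses the Newton path $F(x(t))=(1-t)F(x^0)$, which can end only at a zero, at a singular Jacobian, or at the boundary [5, 20]. We call (1) *regular* if the last two outcomes are excluded by the conditions

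$$\begin{aligned}
&F'(x)\text{ is nonsingular for all }x\in[l,u],\\
&\|F(x)\|>\|F(x^0)\|\text{ for all boundary points }x\text{ of }[l,u].
\end{aligned}\tag{2}$$

Under (2), a strictly feasible damped Newton method converges to a solution, eventually at a quadratic rate [5, 18]. This leaves open whether regular systems can be solved efficiently, by this or any other method.

In this paper we identify the complexity of that task. Let NEWTON($d$) be the problem of finding, up to a tolerance given in binary, one of the three possible outcomes for a system of degree at most $d$ (Definition 2.1). We prove the following.

- NEWTON(2) is complete for the class UEOPL.
- For every fixed $d\ge3$, NEWTON($d$) is complete for SOPL = PLS ∩ PPADS.
- It is SOPL-hard to halve the initial residual of a cubic system which satisfies (2).

In particular, every problem in CLS, the class which describes gradient descent on a box, reduces to solving a regular cubic system. A reduction in the opposite direction would collapse two classes which differ relative to an oracle. We also obtain SOPL-hard quadratic MCPs, with free variables only, on which the method of [16] converges globally and quadratically.

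The closest earlier work falls into two groups. The first concerns stationary points. Computing an approximate one on a box is CLS-complete [6], even for quadratic programs [7], and the unconstrained problem for bounded smooth functions is PLS-complete [14]. These results impose no condition like (2). Nor do they place regular systems in CLS, because $\|F\|^2$ may have useless stationary points on the boundary, above the initial level.

The second group concerns paths along which a potential increases. The class UEOPL was introduced in [8], where a discrete contraction problem given by circuits is shown to be complete. Cryptographic lower bounds appear in [15], and SOPL is studied in [9, 10]. A natural problem was recently shown to be complete for the larger class PPADS [17]. We know of no earlier SOPL-complete problem whose input is an explicit system of equations.

Several of our tools are classical. We use piecewise linear homotopies [1], the embedding of discrete paths into continuous problems [12, 15], the multiplication and linearization of polynomial constraints [19], and the augmented system of least squares [3]. The special role of degree two comes from the identity

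$$F(x)-F(y)=F'\Big(\frac{x+y}{2}\Big)(x-y)\qquad(\deg F\le2). \tag{3}$$

It is familiar from the Jacobian conjecture, which holds in degree two [21] and reduces in general to degree three [2].

Section 2 contains the definitions and some known facts. Section 3 gives the path-following algorithm behind the upper bounds. The hard systems are constructed in Section 4, the main theorems follow in Section 5, and Section 6 discusses their limits.

Our notation is as follows. The Euclidean and maximum norms, and the matrix norms they induce, are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a possibly rectangular matrix $A$ we put $s_{\min}(A):=\min_{\|e\|=1}\|Ae\|$. Subscripts as in $H_w$ denote partial Jacobians. A *constant* is a positive rational number which can be computed from the input in polynomial time. It has polynomially many digits but may be exponentially large or small.

## 2 Preliminaries

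We first state the problem precisely. All reductions are polynomial-time many-one reductions between search problems.

**Definition 2.1** *An instance of NEWTON($d$) consists of a polynomial mapping $F:\mathbb R^n\to\mathbb R^n$ of degree at most $d$, given by its coefficients, a box $[l,u]$, a point $x^0\in(l,u)$ and a number $\varepsilon\in(0,1]$. All data are rational and encoded in binary. The task is to find a rational $x\in[l,u]$ with one of the following properties:*

*(N1) $\|F(x)\|\le\varepsilon$;*

*(N2) $s_{\min}(F'(x))\le\varepsilon$;*

*(N3) $x$ lies on the boundary of $[l,u]$ and $\|F(x)\|\le\|F(x^0)\|+\varepsilon$.*

Next we describe the two complexity classes. A *layered graph* has nodes $(i,a)$ with $0\le i\le N$ and $a\in\{0,1\}^m$, where $N$ is given in binary. Two Boolean circuits $S$ and $P$ define its arcs: there is an arc from $(i,a)$ to $(i+1,a')$ if and only if $S(i,a)=a'$ and $P(i+1,a')=a$. The graph is thus a disjoint union of paths. A maximal path with at least one arc is called a *line*. We assume that $(0,0)$ is the first node of a line $\lambda_0$.

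**Definition 2.2** *SOPL is the class of search problems reducible to finding the last node of some line in a layered graph. UEOPL is defined in the same way, but with two further admissible answers: the first node of a line other than $\lambda_0$, or two distinct nodes of one layer which both lie on lines.*

Apart from notation, these are the grid formulations of the two classes, see [8, 9, 10] and [13, Section 2.3]. For CLS we refer to [4]. The next result, from [6, 8, 9, 10], is needed only to interpret our theorems.

**Proposition 2.3** *We have*

$$\mathrm{UEOPL}\subseteq\mathrm{CLS}=\mathrm{PLS}\cap\mathrm{PPAD}\subseteq\mathrm{SOPL}=\mathrm{PLS}\cap\mathrm{PPADS},$$

*and each of the two inclusions is strict relative to some oracle.*

Our construction uses the function

$$\sigma(x):=\tfrac12+x|x|-2(x-\tfrac12)|x-\tfrac12|+(x-1)|x-1|.$$

It is nondecreasing, has a Lipschitz continuous derivative, vanishes for $x\le0$ and equals $1$ for $x\ge1$. A *program* is a sequence of assignments, each of which evaluates a rational polynomial of degree at most two in the inputs and the earlier results. The following approximation comes from the Newton–Schulz iteration for the sign function.

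**Proposition 2.4** *Given rational numbers $M\ge1$ and $\eta>0$, one can construct in polynomial time a program for a polynomial $\tilde\sigma$ with $|\tilde\sigma-\sigma|\le\eta$ and $|\tilde\sigma'-\sigma'|\le\eta$ on $[-M,M]$. Its intermediate values on this interval are bounded by a constant.*

**Proof.** After shifting and scaling, it suffices to approximate $x|x|$ on $[-1,1]$. Put $\pi_0(x):=x$ and $\pi_{k+1}:=\pi_k(3-\pi_k^2)/2$. Each $\pi_k$ is odd, and it is a concave increasing mapping of $[0,1]$ into itself. On $[0,1]$ we have

$$1-\pi_{k+1}=(1-\pi_k)^2(1+\pi_k/2)\le(1-\pi_k)^{3/2}.$$

Hence $1-\pi_k(x)\le e^{-Bx}$ with $B:=(3/2)^k$. Concavity gives $x\pi_k'(x)\le2(\pi_k(x)-\pi_k(x/2))\le2e^{-Bx/2}$. It follows that $x^2\pi_k(x)$ differs from $x|x|$ by at most $1/B$, and that the derivatives differ by at most $4/B$. So $k=O(1+\log(1+M/\eta))$ iterations suffice. □

## 3 Algorithm

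In this section we turn the Newton path into a line of a layered graph. Each point of the path needs a unique finite description. We therefore replace $F$ by a piecewise affine mapping, whose path can be computed exactly.

Fix $d$ and an instance of NEWTON($d$). Let $L\ge1$ be a constant which bounds $\|F\|$, $\|F'\|$ and the Lipschitz constant of $F'$ within distance $1$ of the box. Put

$$r:=\frac{\varepsilon}{8L},\qquad h:=\frac{\varepsilon}{8nL},\qquad N:=\Big\lceil\frac{4L}{\varepsilon r}\Big\rceil .$$

Let $\hat F$ interpolate $F$ on the Freudenthal triangulation of $h\mathbb Z^n$, see [1]. The vertices of each simplex are obtained from one grid point by increasing the $n$ coordinates by $h$, one after another. Thus $\hat F$ can be evaluated in polynomial time, and the columns of its Jacobian on a simplex are difference quotients of $F$ along edges. On a simplex meeting the box, this Jacobian is within $nLh=\varepsilon/8$ of $F'$. Consequently,

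$$\|\hat F-F\|\le\varepsilon/8\quad\text{and}\quad \hat F-F\text{ is }(\varepsilon/8)\text{-Lipschitz on }[l,u]. \tag{4}$$

Define $c^k:=(1-k/N)\hat F(x^0)$. We call $x$ *good* if the closed ball of radius $r$ around $x$ lies in $[l,u]$ and $s_{\min}(F'(x))>\varepsilon$. For rational $x$ this can be tested in polynomial time.

**Algorithm 3.1** *(Exact Path-Following Method)*

(S.0) (Initialization) Set $k:=0$.

(S.1) (Termination Criterion) If $k=N$ or $x^k$ is not good: STOP.

(S.2) (Continuation Step) Compute $x^{k+1}$ with $\|x^{k+1}-x^k\|\le r$ and $\hat F(x^{k+1})=c^{k+1}$.

(S.3) (Update) Set $k\leftarrow k+1$ and go to (S.1).

We first show that a step can be taken efficiently in both directions.

**Lemma 3.2** *Let $x$ be rational and good, let $\hat F(x)=c^k$, and let $k'=k\pm1$ with $0\le k,k'\le N$. Then exactly one $y$ with $\|y-x\|\le r$ satisfies $\hat F(y)=c^{k'}$. This point is rational, its encoding length is polynomially bounded independently of $x$ and $k$, and it can be computed in polynomial time.*

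**Proof.** By (4), the mapping $y\mapsto y-F'(x)^{-1}(\hat F(y)-c^{k'})$ has Lipschitz constant at most $(Lr+\varepsilon/8)/\varepsilon=1/4$ on the ball. It moves $x$ by at most $2L/(N\varepsilon)\le r/2$. Hence it maps the ball into the concentric ball of radius $3r/4$ and has a unique fixed point $y$.

On a simplex containing $y$, the Jacobian of $\hat F$ is within $\varepsilon/4$ of $F'(x)$ and is therefore nonsingular. So $y$ solves a nonsingular linear system whose coefficients depend only on that simplex and on $k'$. Cramer's rule bounds the numerators and denominators of $y$ by a constant $B$.

The fixed point iteration, carried out with rounding, approximates $y$ to an error below $1/(2B^2)$ in polynomial time. Continued fractions then recover $y$ exactly [11, Chapter 5]. □

**Lemma 3.3** *Let $x\in[l,u]$ be rational with $\hat F(x)=c^k$ and $0\le k\le N$. If $k=N$ or $x$ is not good, then an answer to NEWTON($d$) can be computed from $x$ in polynomial time.*

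**Proof.** For $k=N$, (4) gives (N1). Otherwise either (N2) holds at $x$, or changing one coordinate by less than $r$ gives a boundary point $y$. In the latter case $\|F(y)\|\le\|F(x^0)\|+2\varepsilon/8+Lr$, so (N3) holds at $y$. □

These two lemmas give the upper bounds.

**Theorem 3.4** *NEWTON($d$) belongs to SOPL for every fixed $d$, and NEWTON(2) belongs to UEOPL.*

**Proof.** Encode rational vectors in lowest terms, by strings long enough for $x^0$ and for all points arising in Lemma 3.2. Relabel the strings so that $x^0$ has code $0$. Consider the pairs $(k,x)$ with $x$ good and $\hat F(x)=c^k$. Join two such pairs in consecutive layers if their points have distance at most $r$, and leave all other nodes isolated. By Lemma 3.2, this is a layered graph with circuits of polynomial size.

If $(0,x^0)$ does not start a line, Lemmas 3.2 and 3.3 give an answer directly. Otherwise, let $(k,x)$ be the last node of any line. Either $k=N$, or the point provided by Lemma 3.2 for $k+1$ is not good. Lemma 3.3 gives an answer in both cases. This proves membership in SOPL.

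Now let $d=2$. A first node in a layer $k>0$ is treated in the same way, using $k-1$. A first node in layer $0$ other than $(0,x^0)$ gives points $x\ne y$ of the box with $\hat F(x)=\hat F(y)$. So does a pair of nodes on lines in one layer. By (3) and (4),

$$\Big\|F'\Big(\frac{x+y}2\Big)(x-y)\Big\|=\|F(x)-F(y)\|\le\frac\varepsilon8\|x-y\|.$$

Hence the midpoint satisfies (N2). □

## 4 Construction of Hard Systems

Throughout this section a layered graph is given. We first represent its lines as solution curves of a parametrized quadratic system. We then add redundant equations, which give the Jacobian full column rank away from these curves as well. Finally we make the system square.

We extend every line to all integer times. Let $\lambda(j)$ be the node of the line $\lambda$ in layer $j$ if there is one. Let it be the first node of $\lambda$ for smaller $j$ and the last node for larger $j$. Two facts follow from this definition.

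(L1) If $j\ge N$, then $\lambda(j)$ is the last node of $\lambda$.

(L2) If $\lambda\ne\lambda'$, then the pair $\lambda(j),\lambda'(j)$ yields a UEOPL answer.

To see (L2), note that for $j<0$ both nodes are first nodes, and one of them differs from $(0,0)$. For $j\ge0$, either both lie in layer $j$, or one is a last node, or one is a first node in a positive layer.

Our parameter is $\tau\in T:=[-1,3]$, and we write $t:=4N\tau$. For $-4N-1\le j\le12N+1$, encode the pair $(j,\lambda(j))$ by a string $c_\lambda(j)\in\{0,1\}^b$, in such a way that $j$ is an affine function of the bits. The strings $c_\lambda(j)$ with $-4N\le j\le12N$ are called *codes*. Boolean circuits of polynomial size recognize codes and compute $c_\lambda(j\pm1)$ from $c_\lambda(j)$.

Each line defines a curve $g_\lambda:T\to\mathbb R^b\times\mathbb R^b$, whose two blocks we number $0$ and $1$. If $|t-j|\le3/4$ for an integer $j$, then block $j\bmod2$ of $g_\lambda(\tau)$ is $c_\lambda(j)$, and the other block is

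$$(1-s)\,c_\lambda(j-1)+s\,c_\lambda(j+1),\qquad s:=\sigma\big(2(t-j)+\tfrac12\big). \tag{5}$$

The definitions for $j$ and $j+1$ agree where both apply. Since lines are disjoint,

$$\|g_\lambda(\tau)-g_{\lambda'}(\tau)\|_\infty\ge1\quad\text{for }\lambda\ne\lambda'. \tag{6}$$

We say that a point with parameter $\tau$ *displays* $\lambda$ if a specified block of its coordinates rounds to $c_\lambda(j)$, where $j$ is an integer nearest to $t$. In all cases below, this is block $j\bmod 2$ of the subvector $y$.

**Lemma 4.1** *There are $C^1$ mappings $\chi:T\times\mathbb R^{2b}\to[0,1]$ and $f:T\times\mathbb R^{2b}\to\mathbb R^{2b}$ with the following properties:*

*(a) If $\chi(\tau,y)>0$, then $f(\tau,y)=\chi(\tau,y)(y-g_\lambda(\tau))$ for some line $\lambda$.*

*(b) If $\|y-g_\lambda(\tau)\|_\infty\le1/8$, then $\chi(\tau,y)=1$ and $f(\tau,y)=y-g_\lambda(\tau)$.*

*(c) One can construct in polynomial time a program for polynomials $\tilde\chi,\tilde f$ such that $|\tilde\chi-\chi|$, $\|\tilde f-f\|_\infty$ and $\|\tilde f_y-f_y\|_\infty$ are at most $0.01$ on $D:=T\times[-5,5]^{2b}$. Its intermediate values on $D$ are bounded by a constant.*

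**Proof.** The function $\psi(x):=\sigma(2-8x)\sigma(2+8x)$ equals $1$ for $|x|\le1/8$ and $0$ for $|x|\ge1/4$. Write $y=(y^0,y^1)$, fix $k\in\{0,1\}$ and put

$$\hat c_i:=\sigma(2y^k_i-\tfrac12),\qquad \nu:=\prod_{i=1}^b\big(\psi(y_i^k)+\psi(y_i^k-1)\big).$$

If $\nu>0$, then $\hat c$ is the Boolean vector nearest to $y^k$.

Evaluate the Boolean circuits mentioned above at $\hat c$, using $1-x$ for negation and multiplication for conjunction. All values stay in $[0,1]$. Let $V$ be the resulting value of the test "$\hat c$ is a code whose time has parity $k$", and let $\hat\jmath$ be the affine time function at $\hat c$. Let $G_k\in\mathbb R^{2b}$ have block $k$ equal to $\hat c$, and let its other block be given by (5), with $\hat\jmath$ and the computed neighbours of $\hat c$. Define

$$\chi_k:=\nu\,V\,\sigma\big(3-4(t-\hat\jmath)\big)\,\sigma\big(3+4(t-\hat\jmath)\big)\prod_{i=1}^{2b}\psi\big(y_i-(G_k)_i\big).$$

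If $\chi_k>0$, then $G_k=g_\lambda(\tau)$ for a line $\lambda$ with $\|y-g_\lambda(\tau)\|_\infty<1/4$. By (6) there is at most one such line. Conversely, if $\|y-g_\lambda(\tau)\|_\infty\le1/8$ and $j$ is an integer nearest to $t$, then $\chi_k=1$ for $k=j\bmod2$. Hence (a) and (b) hold for

$$\chi:=\chi_0+(1-\chi_0)\chi_1,\qquad f:=\chi_0(y-G_0)+(1-\chi_0)\chi_1(y-G_1).$$

These formulas use polynomially many affine operations, products and evaluations of $\sigma$. All their values on $D$ are bounded by a constant $M$. Replace $\sigma$ by the polynomial from Proposition 2.4, with accuracy $\eta$ on $[-M-1,M+1]$.

On this range, each original operation has a bounded and Lipschitz continuous derivative. By induction there is a constant $C$, independent of $\eta$, with the following property. After $i$ operations, the exact gradients are bounded by $C^i$, the errors in the values by $\eta C^i$, and the errors in the gradients by $\eta C^{2i}$, as long as $\eta C^i\le1$. An exponentially small $\eta$ therefore gives (c). □

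We now introduce one variable for each assignment of this program.

**Proposition 4.2** *One can construct in polynomial time a constant $\Gamma\ge1$ and a quadratic mapping $Q:\mathbb R\times\mathbb R^p\to\mathbb R^p$, in which $\tau$ occurs only in an additive linear term, with the following properties:*

*(a) For every line $\lambda$ and every $\tau\in T$, there is a zero $\xi^\lambda(\tau)$ of $Q(\tau,\cdot)$ with $\|\xi^\lambda(\tau)\|_\infty\le1.01$ and $\xi^\lambda_p(\tau)\ge0.99$. The point $\xi^{\lambda_0}(0)$ can be approximated in time polynomial in the input length and the number of digits.*

*(b) If $\tau\in T$, $\|\xi\|_\infty\le5$ and $\|Q(\tau,\xi)\|_\infty\le1/\Gamma$, then $\xi_p\le1.02$.*

*(c) If in addition $\xi_p\ge0.6$, then $\xi$ displays a line $\lambda$, and*

$$\|\xi-\xi^\lambda(\tau)\|_\infty\le\Gamma\|Q(\tau,\xi)\|_\infty,\qquad\|Q_\xi(\tau,\xi)^{-1}\|_\infty\le\Gamma.$$

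**Proof.** Arrange the program so that $\tau$ is read only in the first assignment, which is linear, and so that the last result is $\tilde\chi$. Rescale all other results to lie in $[-1,1]$ on $D$. Let $\xi$ consist of $y$ and one variable for each result. Let $\Xi(\tau,y)$ be the value of $\xi$ produced by exact evaluation. Then $\tilde f=A\,\Xi$ for a fixed matrix $A$. We define $Q$ to consist of $A\xi$ and the residuals of all assignments.

Each assignment is Lipschitz continuous on $[-5,5]^p$. Forward substitution therefore gives a constant $\Gamma_0\ge1$ such that $\Xi$ is $\Gamma_0$-Lipschitz in $y$ on $D$ and

$$\|\xi-\Xi(\tau,y)\|_\infty\le\Gamma_0\|Q(\tau,\xi)\|_\infty,\qquad\|\tilde f(\tau,y)\|_\infty\le\Gamma_0\|Q(\tau,\xi)\|_\infty \tag{7}$$

whenever $\tau\in T$ and $\|\xi\|_\infty\le5$.

By Lemma 4.1, the mapping $y\mapsto y-\tilde f(\tau,y)$ is a $0.01$-contraction on the cube $\|y-g_\lambda(\tau)\|_\infty\le1/8$, with values within $0.01$ of the centre. So $\tilde f(\tau,\cdot)$ has a unique zero $y^\lambda(\tau)$ in this cube, and $\|y-y^\lambda(\tau)\|_\infty\le2\|\tilde f(\tau,y)\|_\infty$ there. Put $\xi^\lambda(\tau):=\Xi(\tau,y^\lambda(\tau))$. The bounds in (a) follow. To approximate $\xi^{\lambda_0}(0)$, run the contraction from the known point $g_{\lambda_0}(0)$ with rounded arithmetic. The rounding errors are controlled by forward substitution as in (7).

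Let $\Gamma\ge100\Gamma_0$. Under the assumptions of (b), (7) gives $|\xi_p-\chi(\tau,y)|\le0.02$ and $\|f(\tau,y)\|_\infty\le0.02$. This proves (b).

If $\xi_p\ge0.6$, then Lemma 4.1 (a) gives a line $\lambda$ with $\|y-g_\lambda(\tau)\|_\infty\le0.02/0.58<1/8$. Thus $\xi$ displays $\lambda$, and

$$\|\xi-\xi^\lambda(\tau)\|_\infty\le3\Gamma_0^2\|Q(\tau,\xi)\|_\infty\le3\Gamma_0^2/\Gamma. \tag{8}$$

At $\xi^\lambda(\tau)$, the block of $Q_\xi$ belonging to the assignments and their results is unit triangular. Its Schur complement is $\tilde f_y$, which is within $0.01$ of the identity. Hence the inverse of $Q_\xi$ at this point is bounded by a constant $\Gamma_1$. Since $Q_\xi$ is affine, (8) gives the bound $2\Gamma_1$ at $\xi$ once $\Gamma$ is large enough. Taking also $\Gamma\ge\max\{3\Gamma_0^2,2\Gamma_1\}$ proves (c). □

Put $W_0:=[-2,2]^{p-1}\times[0.9,1.1]$. The matrix $Q_\xi$ may be singular at points of $W_0$ where $Q$ is not small. We remove these singularities by passing to an overdetermined system.

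**Definition 4.3** *A lifting of degree $d$ consists of a polynomial mapping $H:\mathbb R\times\mathbb R^s\to\mathbb R^q$ of degree at most $d$, a box $W\subset\mathbb R^s$ and constants $\gamma\le1\le\Lambda$, all computable in polynomial time, such that the following holds for all $\tau\in T$:*

*(H1) For every line $\lambda$, the mapping $H(\tau,\cdot)$ has a zero $w^\lambda(\tau)\in W$ at distance at least $1/20$ from the boundary. The point $w^{\lambda_0}(0)$ can be approximated as in Proposition 4.2 (a).*

*(H2) Every $w\in W$ with $\|H(\tau,w)\|\le1/\Lambda$ displays a line $\lambda$, and $\|w-w^\lambda(\tau)\|\le\Lambda\|H(\tau,w)\|$.*

*A point $(\tau,w)\in T\times W$ is called degenerate if $s_{\min}(H_w(\tau,w))<\gamma$.*

**Lemma 4.4** *There is a lifting of degree three without degenerate points.*

**Proof.** Take $w:=\xi$, $W:=W_0$ and $H:=(Q,\xi_1Q,\dots,\xi_pQ)$. Properties (H1) and (H2) follow from Proposition 4.2.

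Suppose that $\|e\|_\infty=1$ and $\|H_we\|_\infty\le1/(3\Gamma)$. The blocks of $H_we$ are $Q_\xi e$ and $e_kQ+\xi_kQ_\xi e$. Choosing $k$ with $|e_k|=1$ gives $\|Q\|_\infty\le1/\Gamma$. Proposition 4.2 (c) then implies $\|Q_\xi e\|_\infty\ge1/\Gamma$, a contradiction. So we may take $\gamma:=1/(3p\Gamma)$. □

In degree two, (3) forces a degenerate point between any two solution curves. The next result shows that degeneracy can be made to occur only when two lines are exposed.

**Lemma 4.5** *There is a lifting of degree two which has degenerate points only if the graph has at least two lines. From any rational degenerate point, a UEOPL answer can be computed in polynomial time.*

**Proof.** Choose a constant $\kappa<1$ such that the homogeneous quadratic part of $Q$ has maximum norm at most $1/(2\Gamma)$ on $[-\kappa,\kappa]^p$. Let $J$ be the least integer with $24\cdot2^{-J}\le\kappa$. For $k=1,\dots,p$, introduce variables $\theta_{k,1},\dots,\theta_{k,J}$ and equations

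$$\theta_{k,i+1}-2\theta_{k,i}^2+1=0\quad(0\le i<J),\qquad\text{where }\theta_{k,0}:=\xi_k/2. \tag{9}$$

These equations will serve to exclude nonreal solutions.

Put $z:=(\xi,\theta)$, and let $R(\tau,z)$ consist of $Q$ and the left-hand sides of (9). Write $R(\tau,z)=R_1(\tau,z)+R_2(zz^T)$, with $R_1$ affine and $R_2$ linear. For a symmetric matrix $X$ of new variables, let $\bar R:=R_1(\tau,z)+R_2(X)$. We take $w:=(z,X)$, and let $H$ have the components

$$X-zz^T,\qquad z_kX_{ij}-z_jX_{ik},\qquad\bar R,\qquad z_k\bar R\qquad(\text{all }i,j,k). \tag{10}$$

The box $W$ is given by $\xi\in W_0$, $|\theta_{k,i}|\le2$ and $|X_{ij}|\le4$.

Extend $\xi^\lambda(\tau)$ by (9) and by $X=zz^T$. This gives a zero of $H$ with $|\theta_{k,i}|\le1$, so (H1) holds. Property (H2) follows from $R=\bar R-R_2(X-zz^T)$, Proposition 4.2 (c) and forward substitution in (9).

Put $\gamma:=\eta/s$, where $\eta\le1/2$ is a small constant to be fixed last. Below, $O(\eta)$ denotes a quantity bounded by $\eta$ times a constant independent of $\eta$.

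At a degenerate point there is a direction $(e,E)\ne0$ with $\|H_w(e,E)\|_\infty\le\eta\|(e,E)\|_\infty$, where $E$ is regarded as a vector of entries. If the point is rational, a rational direction is found by symmetric elimination applied to $H_w^TH_w-\gamma^2I$. The first block of (10) gives $\|(e,E)\|_\infty\le8\|e\|_\infty$. We may therefore normalize so that $\|e\|_\infty=1=e_k$ for some $k$.

Write $C:=X-zz^T$. Differentiating the four blocks of (10) gives, in turn,

$$E=ze^T+ez^T+O(\eta),\quad C_{ij}-e_jC_{ik}=O(\eta),\quad R_ze=O(\eta),\quad\bar R=O(\eta).$$

By the second relation and the symmetry of $C$, we have $C=\mu ee^T+O(\eta)$ with $\mu:=C_{kk}\in[-8,4]$. Hence

$$R(\tau,z)+\mu R_2(ee^T)=O(\eta),\qquad R_z(\tau,z)e=O(\eta). \tag{11}$$

Let $\omega$ be a real or purely imaginary square root of $\mu$, and put $z^\pm:=z\pm\omega e$. Since $R$ is quadratic, (11) gives

$$R(\tau,z^\pm)=O(\eta),\qquad\|z^\pm\|_\infty\le5. \tag{12}$$

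Let $e_\xi$ denote the $\xi$-part of $e$. We distinguish three cases.

*Case 1: $|\omega|\,\|e_\xi\|_\infty\le\kappa$.* By (11) and the choice of $\kappa$, we have $\|Q(\tau,\xi)\|_\infty\le1/(2\Gamma)+O(\eta)\le1/\Gamma$. Proposition 4.2 (c) and (11) imply $e_\xi=O(\eta)$. The linearizations of (9) then give $e=O(\eta)$. For small $\eta$ this contradicts $\|e\|_\infty=1$.

*Case 2: $|\omega|\,\|e_\xi\|_\infty>\kappa$ and $\mu<0$.* Fix $i\le p$ and write $\xi_i^+/2=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. After $J$ exact iterations of $\theta\mapsto2\theta^2-1$, this number becomes $(\zeta^{2^J}+\zeta^{-2^J})/2$.

The iteration is $24$-Lipschitz on the complex disc of radius $6$. By (12) and induction, the exact iterates stay within distance $1$ of the corresponding coordinates of $z^+$ if $\eta$ is small. Hence $|\zeta|^{2^J}\le13$, and Bernoulli's inequality gives $|\zeta|-1\le12\cdot2^{-J}$. It follows that

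$$|\omega|\,|e_i|=|\operatorname{Im}\xi_i^+|\le|\zeta|-|\zeta|^{-1}\le24\cdot2^{-J}\le\kappa.$$

Since $i$ was arbitrary, this case is impossible too.

*Case 3: $|\omega|\,\|e_\xi\|_\infty>\kappa$ and $\mu>0$.* The points $\xi^\pm$ are real. By Proposition 4.2 (b), their last coordinates are at most $1.02$. The mean of these coordinates is $\xi_p\ge0.9$, so both are at least $0.78$.

By Proposition 4.2 (c), the two points display lines $\lambda^\pm$ and lie within $O(\eta)$ of $\xi^{\lambda^\pm}(\tau)$. As $\|\xi^+-\xi^-\|_\infty>2\kappa$, the two lines differ for small $\eta$. The same argument applies if $\omega$ is replaced by a rational approximation with error at most $\eta$. Rounding therefore yields $\lambda^+(j)$ and $\lambda^-(j)$, and (L2) gives a UEOPL answer. □

It remains to make the system square. Given a lifting, define

$$F(\tau,w,v):=\begin{pmatrix}\tau-1\\ K\,H_w(\tau,w)^Tv\\ K\,(H(\tau,w)-v)\end{pmatrix},\qquad[l,u]:=T\times W\times[-\rho,\rho]^q. \tag{13}$$

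The last two blocks are the augmented optimality system for minimizing $\|H(\tau,\cdot)\|^2$. If $H$ has degree at most $d$, so has $F$. A small $\rho$ will keep the Jacobian nonsingular, and a large $K$ will keep the level set inside the box.

Let $L\ge1$ be a constant bounding the operator norms of the first and second derivatives of $H$ on $T\times W$. We set

$$\bar\rho:=\frac{\gamma^2}{4L^2\Lambda},\qquad\rho:=\frac{\bar\rho}{q},\qquad K:=\frac{200L^2}{\gamma^2\rho}.$$

Using (H1), compute a rational interior point $w^0$ of $W$ with $K\|H(0,w^0)\|\le1/4$. Then $x^0:=(0,w^0,0)$ is strictly feasible, and

$$1\le\|F(x^0)\|\le5/4. \tag{14}$$

**Proposition 4.6** *There is a constant $\varepsilon\le1/4$ such that the following statements hold for all $x=(\tau,w,v)\in[l,u]$:*

*(a) If $(\tau,w)$ is not degenerate, then $s_{\min}(F'(x))>\varepsilon$.*

*(b) If $(\tau,w)$ is not degenerate and $\|F(x)\|\le3/2$, then $x\in(l,u)$.*

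*(c) If $\|F(x)\|\le3/4$, then the last node of a line can be read from $x$ by rounding.*

**Proof.** Put $A:=H_w(\tau,w)$ and $M:=\sum_iv_i\nabla^2_{ww}H_i(\tau,w)$. Then $\|M\|\le L\bar\rho\le\gamma^2/4$. The matrix $F'(x)$ is block triangular, with diagonal blocks $1$ and

$$K\begin{pmatrix}M&A^T\\A&-I\end{pmatrix}.$$

At a nondegenerate point, all eigenvalues of the Schur complement $M+A^TA$ are at least $3\gamma^2/4$. All blocks of $F'(x)$ are bounded by a constant, so block elimination bounds $\|F'(x)^{-1}\|$ by a constant. This proves (a).

Now let $\|F(x)\|\le3/2$. Then

$$-\tfrac12\le\tau\le\tfrac52,\qquad\|A^Tv\|\le2/K,\qquad\|H-v\|\le2/K. \tag{15}$$

In particular, $\|H\|\le2\bar\rho\le1/\Lambda$. By (H2), $w$ displays a line $\lambda$, and $\Delta:=w-w^\lambda(\tau)$ satisfies $\|\Delta\|\le\gamma^2/(2L^2)$. If $\|F(x)\|\le3/4$, then $\tau\ge1/4$ and $t\ge N$. So (c) follows from (L1).

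For (b), Taylor expansion at $w$ gives $\|H-A\Delta\|\le L\|\Delta\|^2$, and (15) gives $\|A^TH\|\le4L/K$. At a nondegenerate point we obtain

$$\gamma^2\|\Delta\|\le\|A^TA\Delta\|\le\frac{4L}K+L^2\|\Delta\|^2\le\frac{4L}K+\frac{\gamma^2}2\|\Delta\|.$$

Consequently,

$$\|\Delta\|\le\frac{8L}{K\gamma^2}<\frac1{20},\qquad\|v\|\le L\|\Delta\|+\frac2K\le\frac{10L^2}{K\gamma^2}<\rho.$$

Together with (H1) and (15), these bounds show that $x$ is an interior point. □

## 5 Complexity Results

We now combine the previous results. Our first theorem concerns systems which satisfy the classical convergence conditions.

**Theorem 5.1** *From any layered graph one can construct in polynomial time a system (1) of degree at most three and a starting point $x^0$ such that (2) holds. Every rational $x\in[l,u]$ with $\|F(x)\|\le\frac12\|F(x^0)\|$ yields the last node of a line in polynomial time. Thus halving the residual of a regular cubic system is SOPL-hard.*

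*For graphs with only one line, the same construction is possible with degree at most two.*

**Proof.** Apply (13) to the lifting from Lemma 4.4, or to the lifting from Lemma 4.5 in the case of a single line. In both cases there are no degenerate points. Proposition 4.6 (a) and (b), together with (14), give (2). Since $\frac12\|F(x^0)\|\le5/8$, Proposition 4.6 (c) gives the last node of a line. □

Graphs with a single line admit no polynomial-time algorithm if one-way permutations and indistinguishability obfuscation exist [15]. Under these assumptions, therefore, even regular quadratic systems cannot be solved in polynomial time.

We come to the main result.

**Theorem 5.2** *The following statements hold:*

*(a) NEWTON(1) is solvable in polynomial time.*

*(b) NEWTON(2) is UEOPL-complete.*

*(c) NEWTON($d$) is SOPL-complete for every fixed $d\ge3$. It remains SOPL-hard on instances without answers of type (N2) or (N3).*

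**Proof.** For (a), either (N2) holds at $x^0$, or $F$ has a unique zero. In the second case, follow the segment from $x^0$ towards this zero until it reaches the zero or the boundary.

The upper bounds in (b) and (c) are Theorem 3.4. For the lower bounds, use (13) with the constant $\varepsilon$ from Proposition 4.6. An answer of type (N1) gives the last node of a line. An answer of type (N3) satisfies $\|F(x)\|\le3/2$ by (14). So Proposition 4.6 shows that every answer of type (N2) or (N3) gives a degenerate point.

For the cubic lifting there is no such point, which proves (c). For the quadratic lifting, Lemma 4.5 converts such a point into a UEOPL answer, which proves (b). □

**Corollary 5.3** *Every problem in CLS reduces to halving the residual of a regular cubic system. If the latter problem reduces to a problem in PPAD, then SOPL = CLS.*

**Proof.** Both statements follow from Theorem 5.1 and Proposition 2.3. □

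Finally we return to the MCP. If all variables are free, the MCP is the equation $F(x)=0$ on $\mathbb R^n$. Both regularity conditions used in [16] then say that $F'$ is nonsingular at the point in question. It is enough to require this on a level set, which need not be convex. The identity (3) is then of no help, and degree two is already as hard as degree three.

**Theorem 5.4** *From any layered graph one can construct in polynomial time a quadratic mapping $F:\mathbb R^n\to\mathbb R^n$ and a point $x^0$ with the following properties:*

*(a) The set $\mathcal L:=\{x\in\mathbb R^n\mid\|F(x)\|\le\|F(x^0)\|\}$ is compact, and $F'$ is nonsingular on $\mathcal L$.*

*(b) Every rational $x$ with $\|F(x)\|\le\frac12\|F(x^0)\|$ yields the last node of a line in polynomial time.*

**Proof.** Write $W_0=[\alpha,\beta]$ and put $K:=1000\Gamma$. For $x=(\tau,\xi,v)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$, let $F$ have the components

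$$\tau-1,\qquad K\,Q(\tau,\xi),\qquad K\big(v_k^2-(\beta_k-\xi_k)(\xi_k-\alpha_k)\big)\quad(k=1,\dots,p).$$

Approximating $\xi^{\lambda_0}(0)$ and the corresponding square roots gives a rational $x^0$ with $\tau=0$ which satisfies (14).

Let $x\in\mathcal L$. Then $\tau\in T$, $\|Q\|_\infty\le2/K$, and $(\beta_k-\xi_k)(\xi_k-\alpha_k)\ge-2/K$ for all $k$. So each $\xi_k$ is within $0.05$ of $[\alpha_k,\beta_k]$, and Proposition 4.2 (c) applies. It shows that $Q_\xi$ is nonsingular, and that $\xi$ displays a line $\lambda$ with $\|\xi-\xi^\lambda(\tau)\|_\infty\le0.002$. Hence $v$ is bounded and $v_k^2\ge0.08^2-2/K>0$.

The Jacobian of $F$ is block triangular with diagonal blocks $1$, $KQ_\xi$ and $2K\operatorname{diag}(v)$. This proves (a). In (b) we have $\tau\ge3/8$, so (L1) applies. □

On these MCPs, the iterates of [16, Algorithm 3.1] started at $x^0$ remain in $\mathcal L$. By [16, Theorems 4.2 and 4.10], they either reach a solution or converge to one Q-quadratically. Nevertheless, halving the initial residual is SOPL-hard.

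## 6 Concluding Remarks

We have determined the complexity of the search problem behind the global convergence theory of Newton's method on a box. The problem is polynomial in degree one, UEOPL-complete in degree two, and complete for PLS ∩ PPADS in every higher fixed degree. The jump occurs because a quadratic mapping with nonsingular Jacobian on a convex set is injective there, whereas a cubic one can carry exponentially many Newton paths side by side.

Two limitations should be kept in mind. First, our systems have coefficients of polynomial encoding length but may be exponentially ill-conditioned. Some ill-conditioning is needed for hardness, since Algorithm 3.1 takes only $O(L^2/\varepsilon^2)$ steps. Second, our Jacobians are nonsingular on a box or on a level set, but we do not claim that they are P-matrices or that they are nonsingular on all of $\mathbb R^n$. In particular, our results do not decide the conjecture from [8] that the P-matrix linear complementarity problem is UEOPL-hard.

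## References

[1] E.L. Allgower and K. Georg: *Numerical Continuation Methods.* Springer, Berlin, 1990.

[2] H. Bass, E.H. Connell and D. Wright: *The Jacobian conjecture: Reduction of degree and formal expansion of the inverse.* Bulletin of the American Mathematical Society 7, 1982, pp. 287–330.

[3] Å. Björck: *Numerical Methods for Least Squares Problems.* SIAM, Philadelphia, PA, 1996.

[4] C. Daskalakis and C.H. Papadimitriou: *Continuous local search.* Proceedings of SODA 2011, pp. 790–804.

[5] P. Deuflhard: *Newton Methods for Nonlinear Problems.* Springer, Berlin, 2004.

[6] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani: *The complexity of gradient descent: CLS = PPAD ∩ PLS.* Proceedings of STOC 2021, pp. 46–59.

[7] J. Fearnley, P.W. Goldberg, A. Hollender and R. Savani: *The complexity of computing KKT solutions of quadratic programs.* Proceedings of STOC 2024.

[8] J. Fearnley, S. Gordon, R. Mehta and R. Savani: *Unique end of potential line.* Journal of Computer and System Sciences 114, 2020, pp. 1–35.

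[9] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao: *Further collapses in TFNP.* SIAM Journal on Computing 53, 2024, pp. 573–587.

[10] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao: *Separations in proof complexity and TFNP.* Journal of the ACM 71, 2024.

[11] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.

[12] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis: *Exponential lower bounds for finding Brouwer fixed points.* Journal of Complexity 5, 1989, pp. 379–416.

[13] A. Hollender, G. Maystre and K. Risse: *On cutting cakes and crossing curves.* arXiv:2606.13980, 2026.

[14] A. Hollender and M. Zampetakis: *The computational complexity of finding stationary points in non-convex optimization.* Proceedings of COLT 2023.

[15] P. Hubáček and E. Yogev: *Hardness of continuous local search: Query complexity and cryptographic lower bounds.* SIAM Journal on Computing 49, 2020, pp. 1128–1172.

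[16] C. Kanzow: *Strictly feasible equation-based methods for mixed complementarity problems.* Hamburger Beiträge zur Angewandten Mathematik, Reihe A, Preprint 145, August 1999.

[17] A. Kontogiannis, I. Panageas, V. Pollatos and J. Yan: *Finding a positive index Nash equilibrium is PPADS-complete.* arXiv:2609.23879, 2026.

[18] J.M. Ortega and W.C. Rheinboldt: *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, NY, 1970.

[19] H.D. Sherali and C.H. Tuncbilek: *A global optimization algorithm for polynomial programming problems using a reformulation-linearization technique.* Journal of Global Optimization 2, 1992, pp. 101–112.

[20] S. Smale: *A convergent process of price adjustment and global Newton methods.* Journal of Mathematical Economics 3, 1976, pp. 107–120.

[21] S.S.-S. Wang: *A Jacobian criterion for separability.* Journal of Algebra 65, 1980, pp. 453–494.
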